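# On the Strength of Continuous 0–1 Knapsack Relaxations for Capacitated Lot-Sizing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many valid inequalities for single item capacitated lot-sizing come from relaxing the problem to a continuous 0–1 knapsack set. We ask how much this method can achieve in the worst case. For nonnegative production, holding and set-up costs, we show that its integrality gap is exactly 2. The factor 2 is guaranteed once a fractional solution satisfies one explicit, unlifted reverse cover inequality for each interval of periods. It cannot be improved by adding all valid inequalities of all knapsack relaxations, even if the constraints are aggregated with arbitrary multipliers. We then allow $r$ knapsack constraints to be convexified jointly, and show that the worst-case gap is still at least $1+2^{-8-4\sqrt{\log_2 r}}$. Thus no $r$ polynomial in $1/\varepsilon$ guarantees a gap of $1+\varepsilon$. The lower bounds use only set-up costs, but capacities of widely differing sizes.

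**Keywords:** Capacitated lot-sizing, continuous 0–1 knapsack problem, integrality gap, multi-row cuts

## 1 Introduction

In the single item capacitated lot-sizing problem (CLSP), demands $d_j\ge 0$ must be met on time over $T$ periods with production capacities $c_j>0$. With production $x_j$, closing stock $s_j$, set-up indicator $y_j$, and $s_0=0$, the problem is

$$\min\ \sum_{j=1}^T (p_jx_j+h_js_j+q_jy_j) \tag{1}$$

$$x_j+s_{j-1}-s_j=d_j,\quad j=1,\dots,T \tag{2}$$

$$0\le x_j\le c_jy_j,\quad s_j\ge 0,\quad j=1,\dots,T \tag{3}$$

$$y_j\in\{0,1\},\quad j=1,\dots,T. \tag{4}$$

We call a solution of (2)–(4) a *plan*. We assume that a plan exists and that all costs are nonnegative. Write $[k,l]=\{k,\dots,l\}$, $d_{kl}=\sum_{j=k}^l d_j$, $\bar c_{jl}=\min\{c_j,d_{jl}\}$ and $c(S)=\sum_{j\in S}c_j$.

For every interval $[k,l]$ and every $V\subseteq[k,l]$, each plan satisfies

$$s_{k-1}+\sum_{j\in V}x_j+\sum_{j\in[k,l]\setminus V}\bar c_{jl}y_j\ \ge\ d_{kl}. \tag{5}$$

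If the first two terms are read as one variable, (5) defines a continuous 0–1 knapsack set in the sense of Marchand and Wolsey [1999]. Miller, Nemhauser, and Savelsbergh [1998] studied these sets for $V=\emptyset$. They obtained four lifted families of inequalities for CLSP, one of which strengthens the class of Pochet [1988], and extended them with terms in $x$. Further families are due to Loparic, Marchand, and Wolsey [2003] and Atamtürk and Muñoz [2004].

This paper asks what the knapsack approach can deliver at best. Would more facets, a better choice of knapsack, or several knapsacks taken together close the gap to the integer optimum?

To cover all three possibilities, let $Q$ be the linear relaxation of (2)–(4) strengthened by all inequalities (5). A *row* is any linear inequality valid for $Q$. For a set $\mathcal R$ of rows, let $Y(\mathcal R)$ be the set of points satisfying (3), (4) and $\mathcal R$, and define

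$$P_r=\bigcap_{|\mathcal R|\le r}\operatorname{conv}Y(\mathcal R).$$

Then $P_1\subseteq Q$, and $P_1$ satisfies every valid inequality of every knapsack set (5). It also satisfies all cuts from a single knapsack or flow set obtained by aggregation and bound substitution, as in Marchand and Wolsey [2001]. Let $\gamma_r$ be the least number such that, in every instance, the optimal value is at most $\gamma_r$ times the minimum cost over $P_r$. We know of no earlier study of $\gamma_r$.

The closest upper bounds come from approximation algorithms. Carr, Fleischer, Leung, and Phillips [2000] obtained a factor 2 for the minimum knapsack problem from knapsack cover inequalities. Carnes and Shmoys [2015] obtained a factor 2 for lot-sizing with set-up and holding costs, using a new family of flow cover inequalities in facility location variables. They separately treat a single demand with production costs. For several items, Levi, Lodi, and Sviridenko [2008] obtained a factor 2 with equal capacities, and Li [2017] a factor 10 in general.

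Closures like $P_r$ have been studied for pure packing and covering programs by Bodur, Del Pia, Dey, Molinaro, and Pokutta [2018]. Jozefiak, Shepherd, and Weninger [2022] bounded the gap of the version without aggregation for packing problems on paths and trees.

In Section 2, we prove that $\gamma_1\le2$. All three kinds of cost may be present together, and for a given fractional solution at most $T(T+1)/2$ explicit inequalities in the original variables have to be checked.

In Section 3, we show how to turn systems of nested knapsack constraints into CLSP instances on which aggregation does not help. A first consequence is that $\gamma_1=2$.

In Section 4, we give a recursive construction showing that $\gamma_r\ge1+2^{-8-4\sqrt{\log_2 r}}$. A gap of $1+\varepsilon$ therefore requires $r=(1/\varepsilon)^{\Omega(\log(1/\varepsilon))}$, although CLSP has a fully polynomial approximation scheme (van Hoesel and Wagelmans [2001]).

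In Section 5, we treat the knapsacks with $V=\emptyset$ on their own and state what remains open. In particular, we do not determine $\gamma_r$ for $r\ge2$.

## 2 Reverse Cover Inequalities Give a Factor of Two

A set $S\subseteq[k,l]$ is a *reverse cover* if $\lambda=d_{kl}-\sum_{j\in S}\bar c_{jl}>0$. For a partition $U\cup V$ of $[k,l]\setminus S$, consider

$$s_{k-1}+\sum_{j\in V}x_j+\lambda\sum_{j\in U}y_j\ \ge\ \lambda. \tag{6}$$

A point satisfying (3), (4) and the single row (5) satisfies (6). This is clear if $y_j=1$ for some $j\in U$, and otherwise it follows from (5). Hence (6) is valid for $P_1$. It is an unlifted weakening of Family 2 of the reverse cover inequalities of Miller, Nemhauser, and Savelsbergh.

One reverse cover per interval turns out to be enough. We select it by a threshold rule like that of Carr et al.

**Theorem 1** *Let $v^*=(x^*,y^*,s^*)$ lie in the linear relaxation of (2)–(4). Let*

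$$H=\{j:x_j^*\ge c_j/2\},\qquad \lambda_{kl}=d_{kl}-\sum_{j\in H\cap[k,l]}\bar c_{jl}.$$

*Suppose that for every interval with $\lambda_{kl}>0$,*

$$s^*_{k-1}+\sum_{j\in[k,l]\setminus H}\min\{x_j^*,\lambda_{kl}y_j^*\}\ \ge\ \lambda_{kl}. \tag{7}$$

*Then for every nonnegative cost vector $w$ there is a plan $v$ with $wv\le2wv^*$. In particular, $\gamma_1\le2$.*

Condition (7) is (6) for $S=H\cap[k,l]$ and the partition that minimizes the left side. All these conditions can be tested in $O(T^3)$ operations.

The proof uses the local ratio method of Bar-Yehuda and Even [1985]. The following lemma identifies the interval to which it is applied. Call period $j$ *free* if $p_j=q_j=0$.

**Lemma 2** *Suppose the optimal value is positive. For an interval $[k,l]$, let $F$ be its set of free periods, let*

$$U=\{j\in[k,l]:p_j=0<q_j\},\qquad V=\{j\in[k,l]:p_j>0\},$$

*and let $\lambda_0=d_{kl}-c(F)$. The interval can be chosen so that:*

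*(i) $k=1$ or $h_{k-1}>0$;*

*(ii) $\lambda_0>0$, and $\bar c_{jl}=c_j$ for $j\in F$;*

*(iii) every plan can be changed, without increasing any variable of positive cost, into a plan that satisfies*

$$s_{k-1}+\sum_{j\in V}x_j+\sum_{j\in U}\min\{c_j,\lambda\}y_j\ \le\ \lambda_0+\lambda\quad\text{for all }\lambda\ge0. \tag{8}$$

**Proof:** Let $l$ be least such that the demands of $[l+1,T]$ can be met at zero cost with no entering stock. The index $T$ qualifies, and $l\ge1$ because the optimal value is positive. Let $k\le l$ be least such that $h_j=0$ for $k\le j<l$. This gives (i).

We claim that

$$d_{il}>c(F\cap[i,l])\quad\text{for all } i\in[k,l]. \tag{9}$$

Otherwise take the largest $i$ for which (9) fails. Subtracting (9) for the later indices gives $d_{it}\le c(F\cap[i,t])$ for all $t\in[i,l]$. The free periods can then serve $[i,l]$ at zero cost, with no entering or closing stock. This contradicts the choice of $l$. So (9) holds, and it implies (ii).

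For (iii), take any plan. List in time order the following *offers*: the amount $s_{k-1}$, the amounts $x_j$ for $j\in V$, and the amounts $c_jy_j$ for $j\in U$. By (2) they total at least $\lambda_0$. Accept offers in this order until exactly $\lambda_0$ has been accepted, taking only part of the last one if necessary. Change the plan as follows.

- Replace $s_{k-1}$ and $x_j$, $j\in U\cup V$, by the accepted amounts. Set $y_j=0$ for each $j\in U$ from which nothing is accepted.
- Set $x_j=c_j$ and $y_j=1$ for $j\in F$.
- If $s_{k-1}$ has decreased, cancel the same amount of the latest production before period $k$. The earlier stocks stay nonnegative and do not increase.
- After period $l$, use the plan of zero cost.

The new stock $s_l$ is zero. Consider $t\in[k,l-1]$. If all offers up to $t$ are accepted in full, $s_t$ has not decreased. Otherwise

$$s_t=\lambda_0+c(F\cap[k,t])-d_{kt}=d_{t+1,l}-c(F\cap[t+1,l])>0$$

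by (9). So we have a plan, and only variables of zero cost have increased.

In the new plan, $s_{k-1}+\sum_{j\in U\cup V}x_j=\lambda_0$. Moreover $x_j=c_jy_j$ for all $j\in U$ with at most one exception, and the exception contributes at most $\lambda$ to the left side of (8). □

**Proof of Theorem 1:** For $j\in H$, every plan has $x_j\le c_j\le 2x_j^*$ and $y_j\le1\le2y_j^*$. It therefore suffices to consider cost vectors for which all periods of $H$ are free. We use induction on the number of positive entries of $w$. There is nothing to prove if the optimal value is zero.

Otherwise apply Lemma 2. Since $H\cap[k,l]\subseteq F$, part (ii) gives

$$\lambda:=\lambda_{kl}=\lambda_0+c(F\setminus H)>0.$$

Write the left side of (8), for this $\lambda$, as $gv$. By (7) and $x_j^*\le c_jy_j^*$,

$$gv^*\ \ge\ \lambda-\sum_{j\in F\setminus H}x_j^*\ \ge\ \lambda-\tfrac12c(F\setminus H)\ =\ \tfrac12(\lambda_0+\lambda). \tag{10}$$

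Thus $g\ne0$. By (i) and the definitions of $U$ and $V$, the vector $g$ involves only variables of positive cost. Let $\theta>0$ be largest such that $w'=w-\theta g\ge0$.

The vector $w'$ has fewer positive entries than $w$, so by induction some plan $v$ has $w'v\le2w'v^*$. Change $v$ as in (iii), applied with the costs $w$. This does not increase $w'v$, and by (8) and (10) it gives $gv\le2gv^*$. Hence $wv=w'v+\theta gv\le2wv^*$. □

**Example 1**

This example shows that the terms in $x$ cannot be dispensed with. Let $K\ge3$, let all holding costs be zero, and take

| $j$ | 1 | 2 | 3 |
|---|---|---|---|
| $c_j$ | $K+1$ | $K$ | $K$ |
| $d_j$ | 1 | 1 | $K$ |
| $p_j$ | 0 | 0 | 1 |
| $q_j$ | 0 | 1 | 0 |

One unit must be made in periods 2 and 3, so the optimal value is 1. The point $x^*=(K+1,1,0)$, $y^*=(1,1/K,1)$, $s^*=(K,K,0)$ costs $1/K$. It satisfies every inequality (5) with $V=\emptyset$ even when $y_2$ is changed to 0 or 1, so it lies in the convex hulls of all these knapsack sets. These sets alone therefore leave an unbounded gap. Here $H=\{1\}$ and $\lambda_{13}=1$, and test (7) finds the violated inequality $y_2+x_3\ge1$. □

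## 3 Deriving CLSP Instances from Nested Knapsack Systems

### 3.1 A Transfer Result

A *nested system* is a sequence of items and checkpoints. Item $i$, for $i=1,\dots,n$, has a positive integer size $a_i$ and a cost $f_i\ge0$. Checkpoint $\ell$ has a positive integer requirement $b_\ell$. The *load* of a set of items at $\ell$ is the total size of its members that precede $\ell$. The set *passes* $\ell$ if this load is at least $b_\ell$, and it is *feasible* if it passes every checkpoint. We assume that the set of all items is feasible. Each checkpoint is labeled *hard* or *soft*.

A row may combine all the equations (2), with multipliers of either sign. The next result shows that, in a suitable CLSP instance, $r$ such rows can still be handled by attending to only $r$ soft checkpoints.

**Proposition 3** *Consider a nested system with $m\ge1$ soft checkpoints in which every feasible set costs at least 1, and let $z^*\in[0,1]^n$. Suppose that for every set $L$ of at most $r$ soft checkpoints there is a random set $G$ of items, with $\Pr[i\in G]\le z_i^*$ for all $i$, each realization of which either*

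*(i) is feasible, or*

*(ii) passes all hard checkpoints and has load at least $mb_\ell$ at every $\ell\in L$.*

*Then for every $\delta\in(0,1)$ there is an instance of CLSP with optimal value at least 1 in which $P_r$ contains a point of cost $fz^*+\delta$. The instance has $T=2n+2$, $p=h=0$, and $0<d_j\le c_j\le d_{jT}$ for all $j$.*

**Proof:** Conditions (i) and (ii) are preserved when items are added, so we may assume that $\Pr[i\in G]=z_i^*$.

*The instance.* Let $n(\ell)$ be the number of items preceding $\ell$. Set $\beta_{-1}=0$ and

$$\beta_i=\max\Big\{0,\ \max_\ell\Big(b_\ell-\sum_{i<j\le n(\ell)}a_j\Big)\Big\},\quad i=0,\dots,n. \tag{11}$$

Then $\beta_0=0$, $\beta_{n(\ell)}\ge b_\ell$, and $0\le\beta_i-\beta_{i-1}\le a_i$ for $i\ge1$. Introduce an extra item 0 with cost $f_0=1$ and integer size $a_0\ge(1+m/\delta)\max_\ell b_\ell$. Loads will not count this item. For $i=0,\dots,n$, create two periods:

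| period | capacity | demand | set-up cost |
|---|---|---|---|
| $2i+1$ | $a_i+1$ | $\beta_i-\beta_{i-1}+1$ | 0 |
| $2i+2$ | $a_i$ | $a_i$ | $f_i$ |

By (2) and (3), every plan satisfies $\sum_{j=0}^i a_jy_{2j+2}\ge\beta_i$ for all $i$. It therefore pays for item 0 or for a feasible set, and costs at least 1.

For $z\in[0,1]^{n+1}$, define a point $\Psi(z)$ by setting $y_{2i+1}=1$, $y_{2i+2}=z_i$ and $x_j=c_jy_j$, and solving (2) for the stocks. The map $\Psi$ is affine. Its stocks, which may be negative, satisfy

$$s_1\ge0,\qquad s_{2i+2}=\sum_{j=0}^i a_jz_j-\beta_i,\qquad s_{2i+3}\ge s_{2i+2}.$$

Whenever $\beta_i>0$, choose a checkpoint attaining the maximum in (11). *Assign* to it period $2i+2$ and, if it exists, period $2i+3$. Unassigned periods always have nonnegative stock. If $z$ is binary and period $t$ is assigned to $\ell$, then (11) gives

$$s_t\ \ge\ a_0z_0+(\text{load of } z\text{ at }\ell)-b_\ell. \tag{12}$$

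We show that $\Psi(\delta,z^*)\in\operatorname{conv}Y(\mathcal R)$ for every set $\mathcal R$ of at most $r$ rows.

*Replacing rows by equations.* Let $R$ be the polyhedron given by (3), $0\le y\le1$, and $y_j=1$ for odd $j$. Every point of $R$ that satisfies (2) lies in $Q$. Indeed, $\bar c_{jl}=c_j$ unless $j=l$ is odd. If $l$ is even or $l\in V$, then (5) follows by summing (2) over $[k,l]$. Otherwise period $l$ contributes exactly $d_l$ to (5), and we sum over $[k,l-1]$.

By linear programming duality, each row is therefore implied on $R$ by a single linear combination of the equations (2). Fix one such combination for each row of $\mathcal R$. It suffices to write $\Psi(\delta,z^*)$ as an average of points of $R$ that have binary $y$ and satisfy these aggregated equations.

*A change of stocks that preserves these equations.* For a soft checkpoint $\ell$, let $e^\ell\in\mathbb R^T$ equal $b_\ell$ on the periods assigned to $\ell$ and zero elsewhere. Adding $e^\ell$ to the stocks changes the left sides of the aggregated equations by a vector $\alpha^\ell\in\mathbb R^{|\mathcal R|}$.

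Among the vectors $\alpha^\ell$, choose a basis $\{\alpha^i:i\in L\}$ of their span that has maximum volume, as in the proof of Auerbach's lemma. Then $|L|\le r$, and Cramer's rule gives $\alpha^\ell=\sum_{i\in L}\theta_{\ell i}\alpha^i$ with $|\theta_{\ell i}|\le1$. Put

$$\Delta=\sum_{\ell\text{ soft},\ \ell\notin L}\Big(e^\ell-\sum_{i\in L}\theta_{\ell i}e^i\Big).$$

Adding any multiple of $\Delta$ to the stocks preserves the aggregated equations. If $t$ is assigned to a soft $\ell\notin L$, then $\Delta_t=b_\ell$. If $t$ is assigned to $\ell\in L$, then $|\Delta_t|\le(m-1)b_\ell$. In all other periods $\Delta_t=0$.

*The average.* Draw $G$ for this $L$, and let $(z_1,\dots,z_n)$ be its incidence vector. Independently, let $z_0=1$ with probability $\delta$ and $z_0=0$ otherwise. Take the point $\Psi(z)$, and if $G$ is not feasible, add $(1-z_0/\delta)\Delta$ to its stocks.

The added term has mean zero, so the mean of this random point is $\Psi(\delta,z^*)$. The point has binary $y$ and satisfies the aggregated equations. It remains to check that its stocks are nonnegative, for which we use (12).

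**Case 1:** $G$ is feasible. Nothing is added, and the right side of (12) is nonnegative.

**Case 2:** $G$ is not feasible and $z_0=0$. We add $\Delta$. Hard checkpoints are passed. At a soft $\ell\notin L$, the shortage is at most $b_\ell=\Delta_t$. At $\ell\in L$, the stock before the change is at least $(m-1)b_\ell\ge|\Delta_t|$.

**Case 3:** $G$ is not feasible and $z_0=1$. A period assigned to $\ell$ has final stock at least $a_0-b_\ell-mb_\ell/\delta\ge0$. □

### 3.2 The Factor of Two Is Best Possible

We first apply Proposition 3 to a covering version of the staircase instance of Chakrabarti, Chekuri, Gupta, and Kumar [2007]. The convex combination used below is the complement of one used for that instance by Jozefiak, Shepherd, and Weninger [2022].

**Theorem 4** *For every $r\ge1$, $\gamma_r\ge1+1/r$, even for instances with only set-up costs. Consequently $\gamma_1=2$.*

**Proof:** Take $n>r$ items with $a_i=(2n)^i$ and $f_i=1/(n-1)$. After each item $i\ge2$, place a soft checkpoint, also called $i$, with $b_i=a_1+\dots+a_{i-1}$. Then $m=n-1$ and $a_i\ge mb_i$.

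A set passes checkpoint $i$ exactly when it contains item $i$ or all earlier items. Hence the feasible sets are those that omit at most one item, and they cost at least 1.

Given $L$, enlarge it to exactly $r$ checkpoints. Choose $G$ uniformly from the following $r+1$ sets: the set $L$, which satisfies (ii), and the feasible sets $[1,n]\setminus\{i\}$ for $i\in L$. Each item lies in exactly $r$ of them. So Proposition 3 applies with $z_i^*=r/(r+1)$, for which $fz^*=\frac{n}{n-1}\cdot\frac{r}{r+1}$.

Let $n\to\infty$ and $\delta\to0$. The last statement follows from Theorem 1. □

## 4 Several Knapsacks at a Time

The bound of Theorem 4 is exact for $r=1$, which might suggest that $\gamma_r=1+1/r$ in general. In fact $\gamma_r-1$ is not $O(r^{-a})$ for any $a>0$.

**Theorem 5** *Let $t\ge1$ and $\rho_t=\prod_{i=0}^{t-1}(5^i+1)$. If $r<\rho_t$, then $\gamma_r\ge1/(1-16^{-t})$. Consequently, for every $r\ge1$,*

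$$\gamma_r\ \ge\ 1+2^{-8-4\sqrt{\log_2 r}}.$$

*Both bounds hold for instances with only set-up costs.*

We place many copies of a smaller system in series, inside a frame. The frame allows a fractional solution to bypass one copy of its choice without changing the value of any variable. This one bypass can be shared among all the copies that the rows examine closely, because each of them needs only a small share. The other copies are handled by induction.

Fix a positive integer $M$, and put $\rho_0=1$.

**Lemma 6** *For every $t\ge0$ there are a nested system $I_t$ and a vector $z^t$ with entries in $[0,1]$ such that:*

*(a) every feasible set costs at least 1, and $z^t$ costs at most $1-16^{-t}$;*

*(b) there is a random feasible set $Z$ with $(1-5^{-t})\Pr[j\in Z]\le z_j^t$ for all $j$;*

*(c) for every set $L$ of fewer than $\rho_t$ soft checkpoints, there is a random set $G$ that passes $L$ and all hard checkpoints and has $\Pr[j\in G]\le z_j^t$ for all $j$;*

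*(d) a set that passes a soft checkpoint $\ell$ has load at least $Mb_\ell$ there.*

*The numbers of items and of soft checkpoints do not depend on $M$.*

We prove the lemma by induction in the next three subsections.

### 4.1 The Construction

The system $I_0$ consists of one item of size $M$ and cost 1, followed by a soft checkpoint with requirement 1. With $z^0=0$, properties (a)–(d) hold.

The system $I_{t+1}$ has $N=80\cdot16^t$ stages. Stage $i$ is the sequence

$$A_i,\quad A_i',\quad \langle4u_{i-1}\rangle,\quad B_i,\quad C_i,\quad \text{copy } i\text{ of }I_t,\quad E_i,\quad\langle3u_i\rangle.$$

Here $\langle b\rangle$ is a hard checkpoint with requirement $b$, and $\langle4u_0\rangle$ is omitted.

Copy $i$ keeps the costs and labels of $I_t$. Its sizes and requirements are multiplied by $v_i$, which is one more than the total size of all items of earlier stages. The number $u_i$ is $v_i$ plus the total size of the items of copy $i$. The five *frame items* of the stage have the following data.

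| | $A_i$ | $A_i'$ | $B_i$ | $C_i$ | $E_i$ |
|---|---|---|---|---|---|
| size | $2u_i$ | $2u_i$ | $u_i$ | $3u_i$ | $4u_i$ |
| cost | 2 | 2 | 1 | 2 | 2 |
| $z^{t+1}$ | 1/5 | 1/5 | 2/5 | 2/5 | 2/5 |

On each copy we set $z^{t+1}=z^t/5$. At the end of Section 4.2, all costs will be divided by $3N-1$.

For a set $S$ of items, let $\sigma_iu_i$ be the total size of its frame items in stage $i$. Call stage $i$ *exposed* if $S$ contains none of $A_i,A_i',B_i,C_i$. The earlier stages contribute less than $v_i$ to any load, and together with copy $i$ they contribute less than $u_i$. This gives three rules.

1. If stage $i$ is not exposed, $S$ passes all checkpoints of copy $i$. If it is exposed, $S$ passes exactly those that its items in copy $i$ pass on their own.
2. $S$ passes $\langle3u_i\rangle$ if and only if $\sigma_i\ge3$.
3. For $i<N$, $S$ passes $\langle4u_i\rangle$ if and only if $\sigma_i\ge4$ or $S$ contains $A_{i+1}$ or $A'_{i+1}$.

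Property (d) follows. In an exposed stage it is inherited from $I_t$. In any other stage, the load at a checkpoint of the copy is at least $u_i$. This exceeds the total size of the copy, which by (d) for $I_t$ is at least $M$ times each of its soft requirements.

### 4.2 The Cost of Feasible Sets

Let $S$ be feasible, and let $\kappa_i$ be its cost in stage $i$, including the copy. Let $\chi_i=1$ if $S$ contains $A_i$ or $A_i'$, and let $\omega_i=1$ if $\sigma_i=3$. Otherwise let these numbers be zero. We claim that

$$\kappa_i\ \ge\ 3+\chi_i-\omega_i. \tag{13}$$

By rule 2, there are three cases.

**Case 1:** $\sigma_i=3$. Either the only frame item is $C_i$, with cost 2, or the frame items are $B_i$ and one of $A_i,A_i'$, with cost 3.

**Case 2:** $\sigma_i\ge4$ and $\chi_i=1$. Besides one of $A_i,A_i'$, the set must contain a frame item other than $B_i$. So $\kappa_i\ge4$.

**Case 3:** $\sigma_i\ge4$ and $\chi_i=0$. Any two frame items cost at least 3. If there is only one, it is $E_i$. The stage is then exposed, and the copy costs at least 1. So $\kappa_i\ge3$.

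This proves (13). Rule 3 gives $\chi_{i+1}\ge\omega_i$ for $i<N$, so summing (13) shows that $S$ costs at least $3N-1$.

The cost of $z^{t+1}$ is at most

$$N\Big(\frac{14}{5}+\frac{1-16^{-t}}{5}\Big)=3N-16.$$

After division by $3N-1$, this is at most $1-5/N=1-16^{-(t+1)}$. Thus (a) holds.

### 4.3 Decomposing the Fractional Point

Consider three patterns, each a list of five sets of frame items of one stage.

| pattern | five sets | number with $\sigma=3$ | number containing $A$ or $A'$ |
|---|---|---|---|
| early | $AA',\ BE,\ BC,\ C,\ E$ | 1 | 1 |
| switch | $AA',\ BE,\ BE,\ C,\ C$ | 2 | 1 |
| late | $AE,\ A'B,\ BC,\ C,\ E$ | 2 | 2 |

Every listed set has $\sigma\ge3$. Each pattern uses $A$ and $A'$ once and $B$, $C$ and $E$ twice, so a uniformly chosen entry has the probabilities prescribed by $z^{t+1}$. Only the entry $E$ exposes its stage, and it does not occur in the switch pattern.

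Choose a stage $\tau$. Use the early pattern before $\tau$, the switch pattern at $\tau$, and the late pattern after $\tau$. By the last two columns, the entries of consecutive stages can be matched one to one so that every entry with $\sigma=3$ is followed by one containing $A$ or $A'$.

Following the matchings gives five *strands*. By rules 2 and 3, each strand passes all checkpoints outside the copies. A uniformly chosen strand never exposes stage $\tau$, and it exposes each other stage with probability $1/5$.

*Property (c).* Let $|L|<\rho_{t+1}=(5^t+1)\rho_t$. Call a copy *heavy* if it contains at least $\rho_t$ members of $L$. There are at most $5^t$ heavy copies. Choose $\tau$ uniformly among them, or take $\tau=1$ if there are none, and then choose a strand uniformly. In each exposed stage, add items of the copy by an independent draw, as follows.

- If the copy is not heavy, add the set $G$ given by (c) for $I_t$ and the members of $L$ in this copy. Item $j$ is used with probability at most $z_j^t/5$.
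- If the copy is heavy, add the feasible set $Z$ given by (b) for $I_t$. The stage equals $\tau$ with probability at least $5^{-t}$, so item $j$ is used with probability at most $\frac15(1-5^{-t})\Pr[j\in Z]\le z_j^t/5$.

By rule 1, the resulting set passes $L$ and all hard checkpoints.

*Property (b).* Use the early pattern in every stage. Let $E$ be followed by $E$ and $C$ by $AA'$, and match the other entries arbitrarily. One strand then exposes every stage, and the other four expose none. Complete the exposing strand by a draw of $Z$ in each copy. All five strands are now feasible.

Give the exposing strand weight $(1-5^{-t})/5$ and each of the others weight $1/5$. The weighted expected use of each item is at most its entry in $z^{t+1}$, and the weights sum to $1-5^{-(t+1)}$. Normalizing them gives (b). This completes the proof of Lemma 6. □

### 4.4 Proof of Theorem 5

Take $M$ equal to the number of soft checkpoints of $I_t$. By (a), (c) and (d), Proposition 3 applies to $I_t$ and $z^t$ for every $r<\rho_t$. Letting $\delta\to0$ gives the first bound.

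For the second, take $t=\lceil\sqrt{\log_2r}\,\rceil+1$. Then

$$\rho_t>5^{t(t-1)/2}\ge2^{t(t-1)}\ge r\qquad\text{and}\qquad 16^{-t}\ge2^{-8-4\sqrt{\log_2r}}.\quad\square$$

The construction also applies when the number of rows grows with the horizon.

**Corollary 7** *For arbitrarily large $T$, there are $T$-period instances with only set-up costs in which $P_{\lfloor\sqrt T\rfloor}$ has gap at least $1+2^{-O(\sqrt{\log T})}$.*

**Proof:** The number $n_t$ of items of $I_t$ satisfies $n_{t+1}=80\cdot16^t(n_t+5)$. Hence $T=2n_t+2$ satisfies $\log_2T=2t^2+O(t)$. Since $\log_2\rho_t\ge\frac12t(t-1)\log_25$ and $\log_25>2$, we have $\rho_t>\sqrt T$ for large $t$. Apply Proposition 3 with $\delta=16^{-t}/2$. □

## 5 Special Cases and Open Questions

### 5.1 Wagner–Whitin Costs

Example 1 shows that the knapsacks with $V=\emptyset$ give no bounded gap on their own. They do suffice when there is no speculative motive for holding stock.

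**Proposition 8** *Restrict attention to nonnegative costs with $p_j+h_j\ge p_{j+1}$ for $j<T$. Add to the linear relaxation of (2)–(4) all valid inequalities of the knapsack sets (5) with $V=\emptyset$. The worst-case gap of the resulting relaxation is exactly 2.*

**Proof:** The relaxation contains $P_1$, so the lower bound follows from Theorem 4.

For the upper bound, put $p_{T+1}=0$. By (2), the objective equals

$$\sum_jp_jd_j+\sum_j(p_j+h_j-p_{j+1})s_j+\sum_jq_jy_j.$$

The first sum is a nonnegative constant, so we may assume that $p=0$. Then $V=\emptyset$ in Lemma 2.

Repeat the induction in the proof of Theorem 1, omitting the preliminary step concerning $H$ and taking $\lambda=\lambda_0$. The inequality $gv\ge\lambda_0$ is valid for the knapsack set of $[k,l]$, and it replaces (10). Production costs remain zero throughout the induction. □

### 5.2 Open Questions

Our bounds meet at $r=1$. For $r\ge2$ they give

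$$1+\max\Big\{\frac1r,\ 2^{-8-4\sqrt{\log_2r}}\Big\}\ \le\ \gamma_r\ \le\ 2.$$

We have not proved that $\gamma_r$ tends to 1, even with only set-up costs, and the value of $\gamma_2$ is open. The capacities in Sections 3 and 4 span many orders of magnitude, so those lower bounds say nothing about instances with a bounded ratio of capacities. Theorem 1 holds without any such restriction.
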